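\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}

\title{The price of correcting for curvature: optimal sketches of\\ positive definite and Grassmann-valued data}
\author{Claude}
\date{Autonomous unpublished manuscript}

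\begin{document}
\maketitle

\begin{abstract}
Manifold-valued data are usually compressed in a tangent space. For positive definite matrices this distorts distances by a factor that is exponential in the spread of the log-eigenvalues. We ask how much has to be stored in order to do better. We allow arbitrary nonlinear randomized encodings, or sketches, from which the geodesic distance between two data points must be compared with a given threshold up to a factor $D$.

We consider $n\times n$ positive definite matrices with spectrum in $[e^{-R},e^R]$ under the affine-invariant metric, the Grassmannian of $\lfloor n/2\rfloor$-planes in $\R^n$, and tensors of any shape with such entries. For each space, a polynomial approximation problem in one variable defines numbers $\infty=D_0>D_1>D_2>\cdots\to1$. We prove that for fixed $R$ and fixed $D\in(D_\ell,D_{\ell-1})$, the optimal worst-case sketch has $\Theta(n^{2-2/\ell})$ bits as $n\to\infty$. For positive definite matrices, $D_1=\sinh(R)/R$ is the distortion of the tangent space. No sketch with $o(n)$ bits achieves a smaller fixed factor, and no sketch with $O(n^{2-\gamma})$ bits, $0<\gamma\le2$, achieves a fixed factor below $\gamma D_1/12$.
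\end{abstract}

\section{Introduction.}

Diffusion tensors, covariance descriptors and subspace models are points of symmetric Riemannian manifolds. The standard way to compress such data, exemplified by principal geodesic analysis \cite{FLPJ}, is to apply the logarithmic map at a base point and run a Euclidean method on the result. Diepeveen, Chew and Needell \cite{DCN} identified what this step loses. To leading order, a tangent space error along an eigenvector of the curvature operator with eigenvalue $\kappa<0$ is multiplied by
\[
\beta(\kappa)=\frac{\sinh\sqrt{-\kappa}}{\sqrt{-\kappa}}.
\]
They built these factors into a low-rank scheme, with the wider aim of making compact representations respect the global geometry.

For positive definite matrices with spectrum in $[e^{-R},e^R]$, linearized at the identity, the smallest possible eigenvalue is $\kappa=-R^2$. Accordingly, the geodesic distance satisfies
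\begin{equation}\label{eq:log}
\|\log X-\log Y\|_F\le \dist(X,Y)\le \beta(-R^2)\,\|\log X-\log Y\|_F,
\end{equation}
and both constants are sharp \cite[Thm.~3.3]{SW}. This describes one particular representation. It leaves open whether the exponential loss belongs to the logarithmic map or to compression itself.

We therefore allow every representation. An encoder replaces a data point by $s$ bits, using any nonlinear map and any amount of randomness and computation. From the encodings of two points, a decoder has to tell whether their distance is at most $\Delta$ or more than $D\Delta$. In Euclidean space a number of bits independent of the dimension suffices for every $D>1$ \cite{KOR}. By \eqref{eq:log}, the same holds for positive definite matrices when $D>\beta(-R^2)$. Our goal is to find the cost of the smaller factors $D$.

\subsection{Related work.}

\paragraph{Approximation of manifold-valued data.}
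Errors of tangent space schemes are analyzed to leading order in \cite{DCN}, under lower curvature bounds in \cite{JVVV}, and in terms of condition numbers in \cite{SW}. Geometry-aware maps to smaller positive definite matrices are proposed in \cite{HSH}. These works study specific schemes and do not give lower bounds for arbitrary encodings.

\paragraph{Sketches of matrices.}
The closest earlier results concern Schatten norms. For even $p$, Li, Nguyen and Woodruff \cite{LNW} estimate the Schatten $p$-norm from $O(n^{2-4/p})$ linear measurements, and Li and Woodruff \cite{LWtight} show that this is optimal among linear sketches. For many non-polynomial functions of the singular values, \cite{LWstream} proves that a $(1+\eta)$-approximation in a stream needs $n^{1-g(\eta)}$ bits, where $g(\eta)\to0$ as $\eta\to 0$. For the rank, \cite{AKL} proves a bound of $n^{2-O(\eta)}$ bits. Andoni, Krauthgamer and Razenshteyn \cite{AKR} derive sketching lower bounds from non-embeddability, but their method is for normed spaces. We know of no earlier determination of the sketch size for the geodesic distances considered here.

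\paragraph{Origin of the techniques.}
Our upper bound uses the cycle estimator of \cite{LNW}. Our lower bound uses the duality between polynomial approximation and moment matching, familiar from statistics \cite{LNS}, together with Lindeberg's replacement method. Averages over random subspaces were used in communication complexity by Klartag and Regev \cite{KR}, and the iteration of gradient inequalities in Lemma~\ref{lem:low} follows \cite{AW}. The main new ingredient is Proposition~\ref{prop:core}, a concentration inequality of arbitrarily high order for such averages.

\subsection{Specific contributions.}

All results are worst-case statements about storage. The parameters $R$ and $D$ are fixed while $n$ grows.

\paragraph{The trade-off between size and accuracy.}
On both spaces the squared distance has the form $\sum_i\psi(x_i)$, where $x_i\in[0,1]$ are the eigenvalues of a product of two matrix differences. Let $D_\ell$ be the least $D$ for which a polynomial of degree at most $\ell$ fits between $\psi$ and $D^2\psi$. Theorem~\ref{thm:main} shows that the optimal sketch size is a staircase:
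\[
\begin{array}{c|ccccc}
D & (D_1,\infty)&(D_2,D_1)&(D_3,D_2)&\cdots&(D_\ell,D_{\ell-1})\\\hline
\text{bits}&\Theta(1)&\Theta(n)&\Theta(n^{4/3})&\cdots&\Theta(n^{2-2/\ell})
\end{array}
\]
The same sizes hold for manifold-valued tensors, with constants independent of the shape. We do not determine the size at the jump points $D=D_\ell$.

\paragraph{Optimality of the tangent space.}
For positive definite matrices, $D_1=\beta(-R^2)$. Any fixed improvement on the tangent space therefore raises the size from $O(1)$ to $\Omega(n)$ bits. Moreover, a sketch with $O(n^{2-\gamma})$ bits has $D\ge\gamma\beta(-R^2)/12$. So the exponential loss persists whenever the size is smaller than the dimension of the manifold by a fixed power of $n$. The lower bounds hold even if the decoder knows one of the two points exactly, and can thus linearize or correct for curvature there.

\paragraph{The cost of high accuracy.}
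For small $\eta$, the factor $1+\eta$ costs $n^{2-\Theta(1/\log(1/\eta))}$ bits for positive definite matrices and $n^{2-\Theta(\eta)}$ bits on the Grassmannian.

\subsection{Outline.}

Section~\ref{sec:notation} fixes the model and lists the published results that we use. Section~\ref{sec:poly} studies the numbers $D_\ell$, and Section~\ref{sec:upper} constructs the sketches. Section~\ref{sec:core} proves the concentration inequality. Section~\ref{sec:lower} turns it into the lower bound and the main theorem. Section~\ref{sec:conclusions} concludes.

\section{Notation.}\label{sec:notation}

\subsection{Manifold-valued tensors and their sketches.}

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Fix $R>0$. For $n\ge2$, the symbol $\M_n$ denotes one of the following spaces.
\begin{itemize}
\item $\PD_R(n)$ is the set of real symmetric $n\times n$ matrices with spectrum in $[e^{-R},e^R]$, with $\dist(X,Y)=\|\log(Y^{-1/2}XY^{-1/2})\|_F$.
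\item $\Gr(n)$ is the set of orthogonal projections of rank $\lfloor n/2\rfloor$ on $\R^n$, with $\dist(P,Q)^2=\sum_i\theta_i^2$, where $\theta_i$ are the principal angles.
\end{itemize}
A \emph{manifold-valued tensor} is an element of $\M_n^{\mathcal I}$, where $\mathcal I$ is a finite nonempty set of multi-indices. As in \cite{DCN}, squared distances are summed over the entries.

\begin{definition}[sketch]
Let $D>1$ and $\Delta>0$. An \emph{$s$-bit $(D,\Delta)$-sketch} is a random pair of Borel maps
\[
\mathrm{Enc}:\M_n^{\mathcal I}\to\{0,1\}^s,\qquad \mathrm{Dec}:\{0,1\}^s\times\{0,1\}^s\to\{\text{near},\text{far}\}
\]
with the following property. For each fixed $X,Y$, with probability at least $2/3$, the output $\mathrm{Dec}(\mathrm{Enc}(X),\mathrm{Enc}(Y))$ is ``near'' if $\dist(X,Y)\le\Delta$ and ``far'' if $\dist(X,Y)>D\Delta$. We write $\sk(\M_n^{\mathcal I},D)$ for the least $s$ such that a sketch exists for every $\Delta$. In a \emph{one-way} sketch, the decoder receives $Y$ itself in place of $\mathrm{Enc}(Y)$.
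\end{definition}

\subsection{Gaussian analysis.}

\paragraph{Hermite expansions.}
Let $w$ be a standard Gaussian vector, and let $\mathcal H_j$ be the span of the Hermite polynomials of total degree $j$. These spaces decompose $L^2$ orthogonally and are preserved by orthogonal changes of variables. Each $f\in\mathcal H_j$ equals $\langle T_f,H_j(w)\rangle/\sqrt{j!}$ for a unique symmetric tensor $T_f$, whose Euclidean norm is $\|f\|_2$. Here the symmetric tensors $H_j(w)$ are defined by
\[
\sum_j\langle\theta^{\otimes j},H_j(w)\rangle/j!=e^{\langle\theta,w\rangle-|\theta|^2/2}.
\]
Taking expectations in this identity gives, for $f\in\mathcal H_{2d}$,
\begin{equation}\label{eq:wick}
\E_{w\sim N(0,I+Y)}f(w)=\langle T_f,\Phi_d(Y)\rangle,\qquad \Phi_d(Y):=\frac{\sqrt{(2d)!}}{2^d\,d!}\,\mathrm{Sym}(Y^{\otimes d}),
\end{equation}
where $\mathrm{Sym}$ averages over permutations of the $2d$ indices. The prefactor is at most $1$. Furthermore,
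\begin{equation}\label{eq:det}
\sum_{d\ge0}z^d\langle\Phi_d(Y),\Phi_d(Y')\rangle=\det(I-zYY')^{-1/2}=\exp\sum_{j\ge1}\frac{z^j}{2j}\tr\bigl((YY')^j\bigr).
\end{equation}
For small real symmetric $Y,Y'$, this is Parseval's identity for the densities of $N(0,I+zY)$ and $N(0,I+Y')$ with respect to $N(0,I)$. Coefficient by coefficient it extends to complex symmetric matrices, with a bilinear pairing.

\paragraph{Standard estimates.}
In the following facts, $C$ and $c$ are absolute positive constants.
\begin{enumerate}
\item[(F1)] A standard Gaussian measure conditioned on a convex body satisfies the logarithmic Sobolev inequality with the Gaussian constant. Hence $\operatorname{Var}f\le\E|\nabla f|^2$, and $\|f-\E f\|_p\le C\sqrt p\,\|\nabla f\|_p$ for $p\ge2$. A $1$-Lipschitz function deviates from its mean by more than $a$ with probability at most $2e^{-ca^2}$. On the unit sphere of $\R^k$, the last bound is $2e^{-cka^2}$ \cite{Led,AS}.
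\item[(F2)] A polynomial $f$ of total degree at most $j$ on a product of spheres satisfies $\|f\|_4\le3^{j/2}\|f\|_2$. This follows by tensorizing the hypercontractivity of the Poisson semigroup \cite{Bec}.
\item[(F3)] For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+a$ of $\sqrt n$ with probability at least $1-2e^{-a^2/2}$ \cite{DS}.
\item[(F4)] Let $Y,Y'$ be independent random symmetric $n\times n$ matrices of bounded norm, whose laws are invariant under orthogonal conjugation. Suppose their spectral distributions converge in probability to deterministic limits of mean zero. Then $\E\tr((YY')^j)=o(n)$ for each fixed $j\ge1$, by asymptotic freeness \cite{CS}.
\item[(F5)] Independent standard Gaussian vectors $\xi,\xi'$ satisfy $\Prob(|\xi^\top M\xi'|\le a\|M\|_F)\le C\sqrt a$ for $M\neq0$ \cite{CW}.
\end{enumerate}

\section{Polynomial approximation of the geodesic distance.}\label{sec:poly}

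We first put the two distances in a common form. This leads to the numbers $D_\ell$ and, by duality, to the configurations that are hard to distinguish.

\subsection{A spectral form of the distance.}

Define two matrix-valued features $F,F'$ and a function $\psi$ on $[0,1]$ by
\[
\begin{array}{llll}
\PD_R(n):&F(X)=\dfrac{X}{2\sinh R},&F'(X)=-\dfrac{X^{-1}}{2\sinh R},&\psi(x)=4\arsinh^2(\sqrt x\sinh R),\\[3mm]
\Gr(n):&F(P)=P,&F'(P)=P,&\psi(x)=\frac12\arcsin^2\sqrt x.
\end{array}
\]
For a tensor, $F$ and $F'$ denote the block diagonal matrices formed from the features of its entries.

\begin{lemma}[spectral form]\label{lem:spectral}
Let $X,Y\in\M_n^{\mathcal I}$, $M=F(X)-F(Y)$ and $M'=F'(X)-F'(Y)$. Then the eigenvalues $x_i$ of $MM'$ lie in $[0,1]$, and
\[
\dist(X,Y)^2=\sum_i\psi(x_i).
\]
Moreover, $\|M\|,\|M'\|\le C$, and both $\|M\|_F$ and $\|M'\|_F$ lie between $\dist(X,Y)/C$ and $C\dist(X,Y)$, where $C$ depends only on $R$.
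\end{lemma}

\begin{proof}
It suffices to treat one entry. In $\PD_R(n)$, the eigenvalues of $XY^{-1}$ are $e^{\lambda_i}$ with $|\lambda_i|\le2R$, and
\[
MM'=\frac{XY^{-1}+(XY^{-1})^{-1}-2I}{4\sinh^2R}.
\]
So $x_i=\sinh^2(\lambda_i/2)/\sinh^2R$ and $\psi(x_i)=\lambda_i^2$. The norm estimates follow from $X-Y=Y^{1/2}(Y^{-1/2}XY^{-1/2}-I)Y^{1/2}$ and $Y^{-1}-X^{-1}=Y^{-1}(X-Y)X^{-1}$. In $\Gr(n)$, the nonzero eigenvalues of $M=M'$ are the nonzero numbers $\pm\sin\theta_i$, which gives all the claims.
\end{proof}

\begin{remark}\label{rem:copy}
The map $P\mapsto\exp(R(2P-I))$ sends $\Gr(n)$ into $\PD_R(n)$, and the images of $P$ and $Q$ have $M=M'=P-Q$. Thus each of the two spaces contains a copy of the set $\Gr(n)$ on which its squared distance is $\tr\psi((P-Q)^2)$.
\end{remark}

\subsection{The thresholds.}

\begin{definition}[thresholds]
Put $D_0=\infty$. For $\ell\ge1$, let $D_\ell$ be the least $D\ge1$ such that some polynomial $\pi$ of degree at most $\ell$ satisfies $\psi\le\pi\le D^2\psi$ on $[0,1]$.
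\end{definition}

Such a polynomial vanishes at $0$. The minimum exists because $u(x):=\psi(x)/x$ extends to a continuous positive function on $[0,1]$.

\begin{proposition}[values of the thresholds]\label{prop:thresholds}
The sequence $D_\ell$ decreases strictly to $1$. For $\PD_R(n)$,
\[
D_1=\frac{\sinh R}{R},\qquad D_\ell\ge\frac{D_1}{6\ell},\qquad\lim_{\ell\to\infty}(D_\ell-1)^{1/\ell}=\tanh^2(R/2).
\]
For $\Gr(n)$, we have $D_1=\arcsin 1\approx1.57$ and $D_\ell-1=\Theta(1/\ell)$.
\end{proposition}

\begin{proof}
Let $E_\ell$ be the minimum of $\|1-q/u\|_\infty$ over polynomials $q$ of degree at most $\ell-1$. Then $D_\ell^2=(1+E_\ell)/(1-E_\ell)$. In particular, $D_\ell-1$ is comparable to the error of best uniform approximation of $u$ in degree $\ell-1$, which tends to zero.

Cauchy's formula around the cut $(-\infty,-1]$ gives
\begin{equation}\label{eq:stieltjes}
\frac{\arsinh^2\sqrt z}{z}=\int_1^\infty\frac{\arcosh\sqrt\tau}{\tau(\tau+z)}\,d\tau.
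\end{equation}
Taking $z=x\sinh^2R$ or $z=-x$ shows that no derivative of $u$ vanishes on $(0,1)$. So $u$ is monotone, and $D_1^2$ is the ratio of its endpoint values. This gives the two values of $D_1$.

Suppose $E_\ell=E_{\ell-1}$ for some $\ell\ge2$. Then a polynomial $q$ of degree at most $\ell-2$ is optimal in degree $\ell-1$. By Chebyshev's alternation theorem, $u-q$ has at least $\ell$ zeros. Rolle's theorem gives a zero of $u^{(\ell-1)}$, a contradiction.

Now consider $\PD_R(n)$. Choose $q$ of degree at most $\ell-1$ with $u\le q\le D_\ell^2u$. The trigonometric polynomial $q(\sin^2\varphi)$ has degree less than $2\ell$, and its maximum is at least $u(0)=4\sinh^2R$. By Bernstein's inequality it is at least $2\sinh^2R$ on an interval of length $1/(2\ell)$. This interval contains a point with $|\sin\varphi|\ge\sin(1/(4\ell))$. Since $\psi\le4R^2$,
\[
2\sinh^2R\le\frac{4R^2D_\ell^2}{\sin^2(1/(4\ell))},
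\]
and hence $D_\ell\ge D_1/(6\ell)$.

For the limit, substitute $z=\frac12(1-\cos\varphi)\sinh^2R$ in \eqref{eq:stieltjes}. This writes $u$ as a positive mixture of the functions $1/(\zeta-\cos\varphi)$ with $\zeta\ge1+2/\sinh^2R$. Their $j$-th cosine coefficients are $2(\zeta-\sqrt{\zeta^2-1})^j/\sqrt{\zeta^2-1}$. So the cosine coefficients $a_j$ of $u$ are positive, and the smallest $\zeta$ gives $a_j^{1/j}\to\tanh^2(R/2)$. The error of best approximation in degree $\ell-1$ lies between $a_\ell/2$ and $\sum_{j\ge\ell}a_j$.

For $\Gr(n)$, the function $u(1-y^2)+D_1|y|$ has a Lipschitz derivative on $[-1,1]$. By Jackson's theorem, its error of best approximation in degree $2\ell-2$ is $O(\ell^{-2})$. By Bernstein's theorem, the error for $|y|$ is $\Theta(1/\ell)$; see \cite{DL} for both. Even functions have even best approximations, so the claim follows.
\end{proof}

\begin{lemma}[matching moments]\label{lem:match}
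Let $1<D<D_\ell$. There are finite lists $(x_i)$ and $(x_i')$ in $[0,1]$, of equal length, such that
\[
\sum_ix_i^j=\sum_i(x_i')^j\quad(1\le j\le\ell),\qquad\sum_i\psi(x_i)>D^2\sum_i\psi(x_i').
\]
\end{lemma}

\begin{proof}
The constraints $\psi(x)\le\sum_{j=1}^\ell c_jx^j\le D^2\psi(x)$, for $x\in(0,1]$, have no common solution $(c_j)$. The constraints at any $\ell$ distinct points define a compact set, so finitely many of them are already infeasible. Farkas' lemma gives points $y_a$ and weights $w_a,w_a'\ge0$ with
\[
\sum_a(w_a-w_a')y_a^j=0\quad(1\le j\le\ell),\qquad\sum_aw_a\psi(y_a)>D^2\sum_aw_a'\psi(y_a).
\]
By Dirichlet's approximation theorem, there are integers $N\to\infty$ along which the distances of all $Nw_a$ and $Nw_a'$ to the nearest integers tend to zero. Use these nearest integers as the multiplicities of $y_a$ in two lists. Their power sums differ by $o(1)$.

Append the same $\ell$ distinct points of $(0,1)$ to both lists. At such points, the map to the first $\ell$ power sums has an invertible Jacobian. So for large $N$ we can move the appended points of one list to make the power sums equal. The strict inequality survives, since its margin is of order $N$. Finally, pad the shorter list with zeros.
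\end{proof}

\section{Polynomially corrected sketches.}\label{sec:upper}

Let $\pi$ be a polynomial attaining $D_\ell$. By Lemma~\ref{lem:spectral},
\begin{equation}\label{eq:sandwich}
\dist(X,Y)^2\le\tr\pi(MM')\le D_\ell^2\,\dist(X,Y)^2.
\end{equation}
The middle term is a combination of traces of products of at most $2\ell$ matrix differences. We estimate these by the cycle estimator of \cite{LNW}. Subsampling removes the dependence on the shape of the tensor, and hashing removes the cost of numerical precision.

\begin{theorem}[upper bound]\label{thm:upper}
If $D>D_\ell$, then $\sk(\M_n^{\mathcal I},D)\le Cn^{2-2/\ell}$, where $C$ depends only on $R,\ell,D$.
\end{theorem}

\begin{proof}
We choose large constants $K_0,K_1,K_2,K_3$ in this order, and write $\dist=\dist(X,Y)$.

[Subsampling] Fix $D'\in(D_\ell,D)$ and put $\lambda=D/D'$. If $\Delta^2>K_0n$, keep each index of $\mathcal I$ independently with probability $\rho=K_0n/\Delta^2$. One entry contributes at most $n\psi(1)$ to $\dist^2$. So the new squared distance has mean $\rho\dist^2$ and variance at most $n\psi(1)\rho\dist^2$. By Chebyshev's inequality, with probability at least $0.99$ it is at most $\lambda K_0n$ for a near pair, and more than $D^2K_0n/\lambda=(D')^2\lambda K_0n$ for a far pair. After renaming $D'$ as $D$, we may thus assume $\Delta^2\le Cn$.

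[Measurements] Let $r=\lceil K_3n^{1-1/\ell}\rceil$. For each $h\in\{2,4,\ldots,2\ell\}$, draw independent standard Gaussian vectors $\xi_{i,a}$, with $i\in\mathbb Z/h$ and $1\le a\le r$. Draw also independent uniform variables $U_{i,a,b}\in[0,1)$. Put $F_i=F$ for odd $i$ and $F_i=F'$ for even $i$. The encoder forms the integers
\[
\bigl\lfloor\Delta^{-1}\xi_{i,a}^\top F_i(X)\xi_{i+1,b}+U_{i,a,b}\bigr\rfloor.
\]
Together they make a vector in $\mathbb Z^L$, where $L=\ell(\ell+1)r^2$. Let $z$ be the difference of the vectors of $X$ and $Y$, and let $M_i=F_i(X)-F_i(Y)$. Given the Gaussian vectors, the entry $z_i(a,b)$ has mean $\Delta^{-1}\xi_{i,a}^\top M_i\xi_{i+1,b}$ and differs from it by at most $1$.

[Hashing] Let $\mathcal B=\{z'\in\mathbb Z^L:\|z'\|_1\le K_1L\}$, so that $\log|\mathcal B|\le CL$. If $\dist\le\Delta$, then $z\in\mathcal B$ with probability at least $0.99$, by Markov's inequality. If $\dist>K_2\Delta$, then (F5) and Markov's inequality show that, with probability at least $0.99$, half of the entries of $z$ exceed $2K_1$ in modulus. In that case $z\notin\mathcal B$. Neither $K_1$ nor $K_2$ depends on $r$.

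Draw $\zeta$ uniformly from $[0,1)^L$. The encoder stores only the inner product of its integer vector with $\zeta$, modulo $1$ and to precision $10^{-3}/|\mathcal B|$. This takes $O(L)=O(n^{2-2/\ell})$ bits. For every $z'\ne z$, the number $\langle\zeta,z-z'\rangle$ is uniform modulo $1$. By a union bound, with probability at least $0.99$ no element of $\mathcal B\setminus\{z\}$ is consistent with the two stored values. So the decoder recovers $z$ if $z\in\mathcal B$. If it finds no consistent element, it answers ``far''.

[Estimation] It remains to treat $\dist\le K_2\Delta$. For $a\in\{1,\ldots,r\}^h$, put
\[
Z_a=\prod_{i\in\mathbb Z/h}\Delta\,z_i(a_i,a_{i+1}),\qquad \widehat T_h=r^{-h}\sum_aZ_a.
\]
Then $\E\widehat T_h=\tr((MM')^{h/2})$. Suppose that $a$ and $a'$ agree in exactly $j$ positions, which is the case for a fraction at most $r^{-j}$ of the pairs. The covariance of $Z_a$ and $Z_{a'}$ is the variance of the conditional expectation of $Z_a$ given the random variables they share. It vanishes for $j=0$.

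For $j=1$, this conditional expectation is a Gaussian quadratic form whose matrix is a product of $h\ge2$ of the $M_i$. By Lemma~\ref{lem:spectral}, its variance is at most $C\Delta^4$.

For $j\ge2$, it is a product of $j$ factors, one for each arc between consecutive shared positions. Each factor is a Gaussian bilinear form whose matrix has Frobenius norm at most $C\Delta$, plus a rounding error of at most $\Delta$ if the arc has length one. By H\"older's inequality, the variance is at most $C\Delta^{2j}$.

Since $\Delta^2\le Cn$ and $j\le2\ell$, we obtain
\[
\operatorname{Var}\widehat T_h\le C\Delta^4\Bigl(\frac1r+\sum_{j=2}^h\frac{n^{j-2}}{r^j}\Bigr)\le\frac{C\Delta^4}{K_3}.
\]
So with probability at least $0.99$, the $\widehat T_h$ determine $\tr\pi(MM')$ within $(D^2-D_\ell^2)\Delta^2/2$. Having recovered $z$, the decoder answers ``near'' when this estimate is at most $(D^2+D_\ell^2)\Delta^2/2$. By \eqref{eq:sandwich} the answer is correct. The failure probabilities add up to less than $1/3$.
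\end{proof}

\section{Averages over random subspaces.}\label{sec:core}

This section contains the analytic part of the lower bound. Fix integers $t,\ell\ge1$ and $\delta\in(0,1]$, and put $k=\lceil\delta n\rceil$. The positive constants $C,c$ depend only on $t,\ell,\delta$, and $n$ is sufficiently large.

Let $W=(W_1,\ldots,W_t)$ consist of independent standard Gaussian $n\times k$ matrices. Let $v=(v_1,\ldots,v_t)$ consist of independent uniform unit vectors in $\R^k$. Write $Wv\in\R^{n\times t}$ for the matrix with columns $W_iv_i$. For a function $g$ on $\R^{n\times t}$, define
\[
\A g(W)=\E_v\,g(Wv).
\]
Let $\mu$ be the law of $W$ conditioned on the convex set $\Omega=\{\max_i\|W_i\|\le3\sqrt n\}$. By (F3), $\Prob(W\notin\Omega)\le e^{-cn}$.

\subsection{Hermite components of the averages.}

\begin{lemma}[invariance forces decay]\label{lem:decay}
Let $G(W)\in[0,1]$ be a Borel function of $(W_iW_i^\top)_{i\le t}$. Let $g(w)$ be its expectation when the first columns of $W_1,\ldots,W_t$ are set equal to the columns of $w$. Then, for every $d\ge1$, the projection of $g$ onto $\bigoplus_{j\ge2d}\mathcal H_j$ has squared norm at most $(2d/k)^d$.
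\end{lemma}

\begin{proof}
Let $f$ be this projection. Since $G$ is invariant under right multiplication of each $W_i$ by an orthogonal matrix,
\[
\|f\|_2^2=\langle g,f\rangle=\E[G\,\A f]\le\|\A f\|_2.
\]
Split $f$ into components $f_{\mathbf j}$ of Hermite degree $j_i$ in column $i$. For fixed $v,v'$, the vectors $W_iv_i$ and $W_iv_i'$ are standard Gaussian with correlation $\langle v_i,v_i'\rangle$. Mehler's formula gives
\[
\|\A f\|_2^2=\sum_{\mathbf j}\|f_{\mathbf j}\|_2^2\;\E\prod_i\langle v_i,v_i'\rangle^{j_i}.
\]
As $\sum_ij_i\ge2d$, H\"older's inequality bounds each expectation by $\E\langle v_1,v_1'\rangle^{2d}\le(2d-1)!!/k^d\le(2d/k)^d$. Combining the two displays proves the claim.
\end{proof}

Call a Borel function $g:\R^{n\times t}\to[-1,1]$ \emph{admissible} if its Hermite expansion satisfies
\begin{equation}\label{eq:admissible}
g=\sum_{d>\ell}g_d,\qquad g_d\in\mathcal H_{2d},\qquad\sum_{j\ge d}\|g_j\|_2^2\le(2d/k)^d\quad(d\ge1).
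\end{equation}
We will show that $\A g$ is very small for every admissible $g$. The starting point is a formula for $\A g_d$. For $y\in\R^t$, define the $nt\times nt$ matrix
\[
Y_y(W)=\bigoplus_{i=1}^t\Bigl(\frac{W_iW_i^\top}{k(1+\ii y_i)}-I\Bigr).
\]
On $\Omega$, and uniformly in $y$, we have
\begin{equation}\label{eq:lip}
\|Y_y(W)\|\le C,\qquad\|Y_y(W)-Y_y(W')\|_F\le Cn^{-1/2}\|W-W'\|_F.
\end{equation}

\begin{lemma}[integral formula]\label{lem:formula}
There is a complex measure $\omega$ on $\R^t$, with density bounded in modulus by $C\prod_i\sqrt k\,(1+y_i^2)^{-k/4}$, such that every $f\in\mathcal H_{2d}$ satisfies
\[
\A f(W)=\int\langle T_f,\Phi_d(Y_y(W))\rangle\,\omega(dy).
\]
\end{lemma}

\begin{proof}
Put $a=k/2$. The spherical mean of a homogeneous polynomial of degree $2j$ on $\R^k$ is $a^j\Gamma(a)/\Gamma(a+j)$ times its mean under $N(0,I/k)$. In odd degree both means vanish. Laplace's integral for $1/\Gamma$ gives
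\[
\frac{a^j\Gamma(a)}{\Gamma(a+j)}=\int_\R(1+\ii y)^{-j}\,\omega_1(dy),\qquad\omega_1(dy)=b_a\,e^{\ii ay}(1+\ii y)^{-a}\,dy.
\]
Here $b_a$ is an absolute constant times $\Gamma(a)a^{1-a}e^a$, so $b_a\le C\sqrt k$ by Stirling's formula.

The mean of $f$ under the centered Gaussian with covariance $\bigoplus_i\tau_iW_iW_i^\top/k$ is a polynomial in $\tau$. Its term in $\prod_i\tau_i^{j_i}$ comes from the part of $f$ that is homogeneous of degree $2j_i$ in column $i$. So $\A f(W)$ is obtained by substituting $\tau_i=(1+\ii y_i)^{-1}$ and integrating against $\omega=\omega_1^{\otimes t}$. Now apply \eqref{eq:wick}.
\end{proof}

The bound on the density shows that $|\omega|(\R^t)\le C$. It also shows that $|\omega|\{|y|>\eta\}$ is exponentially small in $n$ for each fixed $\eta>0$, and that
\begin{equation}\label{eq:omega}
\int(1+\sqrt n\,|y|)^d\,|\omega|(dy)\le(Cd)^d\qquad(1\le d\le\log^2n).
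\end{equation}

\subsection{Three ranges of degrees.}

The low degrees determine the size of $\A g$. We then show that the intermediate and high degrees are negligible outside a set of measure $e^{-cn^2}$. Throughout, $g$ is admissible.

\begin{lemma}[low degrees]\label{lem:low}
For $\ell<d\le\log^2n$ and $p\ge2$,
\[
\|\A g_d-\E_\mu\A g_d\|_{L^p(\mu)}\le(Cd^{3/2})^d\,\frac{\sqrt p\,(p+n)^{(d-1)/2}}{n^d}.
\]
\end{lemma}

\begin{proof}
All expectations refer to $\mu$. Fix $y$ and write $Y=Y_y(W)$, $\bar Y=\E Y$ and $b=1+\sqrt n\,|y|$. By orthogonal invariance and the bound on $\Prob(W\notin\Omega)$, we have $\E W_iW_i^\top/k=(1+O(e^{-cn}))I$. Hence $\|\bar Y\|_F\le C\min(b,\sqrt n)$.

Let $Y'$ be an independent copy of $Y$. With the Hermitian inner product,
\[
\langle Y,Y'\rangle=\langle Y-\bar Y,Y'\rangle+\langle\bar Y,Y'-\bar Y\rangle+\|\bar Y\|_F^2.
\]
By \eqref{eq:lip}, the first term is a centered $C$-Lipschitz function of $W$ for fixed $W'$, and the second is such a function of $W'$. So (F1) gives, for $j\ge1$,
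\begin{equation}\label{eq:mean}
|\E Y^{\otimes j}|^2=\E\langle Y,Y'\rangle^j\le\bigl(C(\sqrt j+b^2)\bigr)^j\le\bigl(C(j+b)\bigr)^{2j}.
\end{equation}

Let $a_j$ be the supremum of $\|S(Y^{\otimes j})\|_{L^p}$ over all linear maps $S$ of Hilbert--Schmidt norm at most $1$ with values in a finite-dimensional Hilbert space. Thus $a_0=1$. Consider $f=S(Y^{\otimes j})$. Its derivative with respect to $Y$ is a sum of $j$ terms. Each is obtained by leaving one slot of $S$ free, and so is a Hilbert space-valued function of the same kind of order $j-1$. By \eqref{eq:lip}, the Hilbert--Schmidt norm of the derivative of $f$ with respect to $W$ has $L^p$ norm at most $Cjn^{-1/2}a_{j-1}$.

Apply the variance inequality in (F1) to the coordinates of $f$, and the $L^p$ inequality to the scalar function $|f-\E f|$. This gives
\begin{equation}\label{eq:recursion}
\|f-\E f\|_{L^p}\le Cj\sqrt{p/n}\;a_{j-1}.
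\end{equation}
Together with \eqref{eq:mean}, we get $a_j\le(C(j+b))^j+Cj\sqrt{p/n}\,a_{j-1}$. By induction, with a larger constant,
\[
a_j\le\bigl(C(j+b)\sqrt{1+p/n}\bigr)^j.
\]

The function $\langle T_{g_d},\Phi_d(Y)\rangle$ is a linear functional of $Y^{\otimes d}$ of norm at most $\|g_d\|_2\le(2d/k)^{d/2}$. By \eqref{eq:recursion}, its centered $L^p$ norm is at most
\[
(2d/k)^{d/2}\,Cd\sqrt{p/n}\,\bigl(C(d+b)\sqrt{1+p/n}\bigr)^{d-1}.
\]
Integrate over $y$, using Lemma~\ref{lem:formula} and \eqref{eq:omega}.
\end{proof}

\begin{lemma}[intermediate degrees]\label{lem:mid}
There is $\varepsilon_0>0$, depending only on $t,\delta$, such that for $\ell<d\le\varepsilon_0n$,
\[
\mu\{|\A g_d|>C2^{-d}\}\le e^{-cn^2}.
\]
\end{lemma}

\begin{proof}
For $W,W'\in\Omega$ and $y,y'\in\R^t$, put
\[
\mathcal K=(2d/k)^d\,\bigl|\langle\Phi_d(Y_y(W)),\Phi_d(Y_{-y'}(W'))\rangle\bigr|,\qquad\tau_j=\tr\bigl((Y_y(W)Y_{-y'}(W'))^j\bigr).
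\]
Note that $Y_{-y'}$ is the complex conjugate of $Y_{y'}$. For a set $\mathcal S\subset\Omega$ of positive measure, Lemma~\ref{lem:formula}, \eqref{eq:admissible} and the Cauchy--Schwarz inequality for tensors give
\begin{equation}\label{eq:replica}
\bigl|\E_\mu[\A g_d\mid\mathcal S]\bigr|^2\le\E_{\mu\otimes\mu}\Bigl[\iint\mathcal K\,|\omega|(dy)\,|\omega|(dy')\Bigm|\mathcal S\times\mathcal S\Bigr].
\end{equation}

By \eqref{eq:lip}, there is a constant $B\ge1$ with $|\tau_j|\le tn2^{-j}B^j$ for all $j$. Suppose that $|\tau_j|\le\vartheta nB^j$ for all $j$. Then the series \eqref{eq:det} is majorized coefficientwise by $(1-Bz)^{-\vartheta n/2}$, so
\begin{equation}\label{eq:kernel}
\mathcal K\le(2d/k)^d\,\frac{B^d(\vartheta n+d)^d}{d!}\le\Bigl(\frac{2eB(\vartheta+d/n)}{\delta}\Bigr)^d.
\end{equation}
The choice $\vartheta=t$ is always allowed. Hence $\mathcal K\le C_0^d$ for $d\le n$, with a constant $C_0$.

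Now fix $\vartheta=\delta/(16eB)$, and choose $J$ with $t2^{-J}\le\vartheta$. The condition on $\tau_j$ is automatic for $j>J$. Let $\tau_j^0$ be the value of $\tau_j$ at $y=y'=0$. There is a constant $\eta>0$ such that $|\tau_j-\tau_j^0|\le\vartheta n/2$ whenever $j\le J$ and $|y|,|y'|\le\eta$.

The blocks of $Y_0$ are orthogonally invariant, and their spectra converge to a centered Marchenko--Pastur law. So (F4) gives $\E_{\mu\otimes\mu}\tau_j^0=o(n)$. By \eqref{eq:lip}, $\tau_j^0$ is $C$-Lipschitz in $(W,W')$ for $j\le J$. By (F1), we have $|\tau_j^0|\le\vartheta n/2$ for all $j\le J$, outside a set of pairs of measure $e^{-c_1n^2}$. For the remaining pairs, \eqref{eq:kernel} gives $\mathcal K\le4^{-d}$, provided that $d\le\vartheta n$ and $|y|,|y'|\le\eta$.

If $\mu(\mathcal S)\ge e^{-c_1n^2/4}$, the right side of \eqref{eq:replica} is therefore at most
\[
C4^{-d}+CC_0^d\bigl(e^{-cn}+e^{-c_1n^2/2}\bigr).
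\]
For $d\le\varepsilon_0n$ with $\varepsilon_0$ small, this is at most $C_1^24^{-d}$. Consequently, each of the sets $\{\A g_d>C_12^{-d}\}$ and $\{\A g_d<-C_12^{-d}\}$ has measure less than $e^{-c_1n^2/4}$.
\end{proof}

\begin{lemma}[high degrees]\label{lem:high}
There is $\varepsilon\in(0,\varepsilon_0]$, depending only on $t,\delta$, such that outside a set of $\mu$-measure $e^{-cn^2}$,
\[
\Bigl|\A g-\sum_{\ell<d\le\varepsilon n}\A g_d\Bigr|\le e^{-cn}.
\]
\end{lemma}

\begin{proof}
For a small $\varepsilon$ to be fixed below, put
\[
d_*=\lfloor\varepsilon n\rfloor,\qquad f=\sum_{\ell<d\le d_*}g_d,\qquad b=\frac{d_*}{3}\log\frac{\delta}{2\varepsilon}.
\]
By \eqref{eq:admissible}, $\|g-f\|_2^2\le e^{-3b}$. So $E=\{|g-f|>e^{-b}\}$ has standard Gaussian measure at most $e^{-b}$. We first show that $\Prob_v(Wv\in E)$ is small for all but very few $W$.

Let $\eta^2=b/(20tn)$, which is at most $1/4$ for small $\varepsilon$, and let $r=\lfloor\eta^2k/4\rfloor$. Draw independent copies $v^1,\ldots,v^r$ of $v$. Call step $a$ \emph{regular} if, for each $i$, the projection of $v_i^a$ onto the span of $v_i^1,\ldots,v_i^{a-1}$ has norm at most $\eta$. Given the past, the expected norm of this projection is at most $\eta/2$. By concentration on the sphere, a step is irregular with conditional probability at most $e^{-c_2b}$. Here $c_2\in(0,1/8]$ depends only on $t,\delta$, and not on $\varepsilon$.

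Let $\mathcal E=\{W\in\Omega:\Prob_v(Wv\in E)\ge2e^{-c_2b}\}$. Let $\mathcal T$ be the event that $W\in\Omega$, all steps are regular, and $Wv^a\in E$ for all $a$. Conditioning on $W$ gives
\begin{equation}\label{eq:Tlower}
\Prob(\mathcal T)\ge\Prob(W\in\mathcal E)\,e^{-c_2br}.
\end{equation}

For an upper bound, condition instead on a regular sequence $v^1,\ldots,v^r$. Given $Wv^1,\ldots,Wv^{a-1}$, the matrix $Wv^a$ has independent Gaussian entries with variances in $[1-\eta^2,1]$. Its conditional mean is determined by the past, and if $W\in\Omega$ this mean has squared norm at most $9\eta^2tn$. The density of $N(x,\sigma^2)$ with respect to $N(0,1)$ has squared $L^2$ norm
\[
\bigl(\sigma^2(2-\sigma^2)\bigr)^{-1/2}e^{x^2/(2-\sigma^2)}\le e^{\eta^2+x^2}\qquad(1-\eta^2\le\sigma^2\le1).
\]
Whenever the conditional mean obeys the above bound, the Cauchy--Schwarz inequality shows that $Wv^a\in E$ has conditional probability at most $e^{-b/2}e^{5\eta^2tn}=e^{-b/4}$. Hence $\Prob(\mathcal T)\le e^{-br/4}$. Comparing with \eqref{eq:Tlower} gives $\Prob(W\in\mathcal E)\le e^{-br/8}$.

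Fix $\varepsilon$ so small that $c_2b\ge10d_*$. Both $b$ and $r$ are now of order $n$, so $\mu(\mathcal E)\le e^{-cn^2}$.

Let $W\in\Omega\setminus\mathcal E$. The function $\tilde f(v)=f(Wv)$ is a polynomial of degree at most $2d_*$. It satisfies $|\tilde f|\le2$ unless $Wv\in E$, which has probability at most $2e^{-10d_*}$. By (F2),
\[
\|\tilde f\|_2\le2+(2e^{-10d_*})^{1/4}\|\tilde f\|_4\le2+(2e^{-10d_*})^{1/4}3^{d_*}\|\tilde f\|_2,
\]
so $\|\tilde f\|_2\le4$. Finally,
\[
\E_v|g(Wv)-f(Wv)|\le e^{-b}+5(2e^{-10d_*})^{1/2}\le e^{-cn}.\qedhere
\]
\end{proof}

\begin{proposition}[concentration of subspace averages]\label{prop:core}
For every admissible $g$ and all $2\le p\le n^{2-2/(\ell+1)}$,
\[
\|\A g\|_{L^p(\mu)}\le C\,\frac{\sqrt p\,(p+n)^{\ell/2}}{n^{\ell+1}}.
\]
\end{proposition}

\begin{proof}
Let $q=\sum_{\ell<d\le\log^2n}\A g_d$. In this range, the ratio of consecutive bounds in Lemma~\ref{lem:low} is at most
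\[
Cd^{3/2}\sqrt{p+n}/n\le Cn^{-1/(\ell+1)}\log^3n\le1/2.
\]
So $\|q-\E_\mu q\|_{L^p(\mu)}$ is at most twice the bound for $d=\ell+1$, which has the claimed size.

By Lemmas~\ref{lem:mid} and \ref{lem:high}, $|\A g-q|\le n^{-\ell-1}$ outside a set $\mathcal S$ of measure $e^{-cn^2}$. Let $q_0$ be the point of $[-1,1]$ nearest to $\E_\mu q$. Since $|\A g|\le1$,
\[
|\A g-q_0|\le|q-\E_\mu q|+n^{-\ell-1}+2\cdot\mathbf 1_{\mathcal S}.
\]
The last term has $L^p$ norm at most $2e^{-cn^2/p}\le n^{-\ell-1}$. Hence $\A g-q_0$ satisfies the claimed bound, and so does $\A g-\E_\mu\A g$. Without the conditioning on $\Omega$, we have $\E\A g=\E g=0$. Thus $|\E_\mu\A g|\le e^{-cn}$, which completes the proof.
\end{proof}

\section{Optimality of the sketches.}\label{sec:lower}

We now build two random pairs of subspaces whose principal angles follow the two lists of Lemma~\ref{lem:match}. A short message cannot tell the pairs apart, although their distances differ by more than a factor $D$.

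\subsection{Indistinguishable pairs.}

Let $(x_i)$ and $(x_i')$ be lists in $[0,1]$ of length $t/2$, with equal power sums up to order $\ell$. Let $P_0$ be the $t\times t$ block diagonal matrix with blocks $\operatorname{diag}(1,0)$. Let $O$ and $O'$ be the block diagonal rotations through the angles $\arcsin\sqrt{x_i}$ and $\arcsin\sqrt{x_i'}$. Put $Q_0=OP_0O^\top$ and $Q_0'=O'P_0O'^\top$. Finally, let $K$ be the group of orthogonal matrices that commute with $P_0$, with its Haar probability measure.

\begin{lemma}[cancellation of low degrees]\label{lem:cancel}
Let $g:\R^{n\times t}\to[0,1]$ be a Borel function of $wP_0w^\top$. Then
\[
\bar g(w)=\tfrac12\,\E_{U\in K}\bigl[g(wUO)-g(wUO')\bigr]
\]
has no Hermite component of odd degree or of degree at most $2\ell$.
\end{lemma}

\begin{proof}
The odd components vanish because $g$ is even. Let $d\le\ell$, and let $V$ be the space of $K$-invariant tensors in $(\R^t)^{\otimes2d}$. Since $g$ is $K$-invariant, the tensor of its component of degree $2d$ lies in $(\R^n)^{\otimes2d}\otimes V$. Replacing $g(w)$ by $g(wO)$ applies $O^{\otimes2d}$ to the second factor. Averaging over $K$ then projects this factor orthogonally onto $V$. So it suffices to show
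\[
\langle T,O^{\otimes2d}T'\rangle=\langle T,O'^{\otimes2d}T'\rangle\qquad(T,T'\in V).
\]

By the first fundamental theorem for the orthogonal group \cite{Weyl}, $V$ is spanned by the tensors obtained by pairing the $2d$ slots and placing $P_0$ or $I-P_0$ on each pair. For two such tensors, the left side is a product of traces, one for each cycle in the union of the two pairings. In each trace, at most $d$ factors from $\{P_0,I-P_0\}$ alternate with as many from $\{Q_0,I-Q_0\}$. Expanding, it is a fixed linear combination of $t$, $\tr P_0$, $\tr Q_0$ and
\[
\tr\bigl((P_0Q_0)^j\bigr)=\sum_i(1-x_i)^j\qquad(1\le j\le d).
\]
These numbers do not change when $O$ is replaced by $O'$.
\end{proof}

Let $m\le n$ and $k=\lceil\delta n\rceil$. Take independent standard Gaussian $n\times t$ matrices $G_1,\ldots,G_m$, $Z_1,\ldots,Z_{k-1}$ and $Z_1',\ldots,Z_{k-1}'$. For $O_1,\ldots,O_m\in\{O,O'\}$, set
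\begin{equation}\label{eq:model}
\Sigma=\sum_{j=1}^mG_jP_0G_j^\top+\sum_{a=1}^{k-1}Z_aP_0Z_a^\top,\qquad
\Sigma'=\sum_{j=1}^mG_jO_jP_0O_j^\top G_j^\top+\sum_{a=1}^{k-1}Z_a'P_0Z_a'^\top.
\end{equation}
The $G_j$ correlate the two matrices. The $Z_a$ and $Z_a'$ hide the contribution of any single $G_j$.

\begin{theorem}[indistinguishability]\label{thm:indist}
Let $n$ be sufficiently large and $2\le s\le n^{2-2/(\ell+1)}$. Consider any Borel message $\sigma(\Sigma)\in\{0,1\}^s$ and any Borel test of $(\sigma(\Sigma),\Sigma')$. The acceptance probabilities for $O_1=\cdots=O_m=O$ and for $O_1=\cdots=O_m=O'$ differ by at most
\[
C\,\frac{\sqrt s\,(s+n)^{\ell/2}}{n^\ell},
\]
where $C$ depends only on $t,\ell,\delta$.
\end{theorem}

\begin{proof}
Change the $O_j$ from $O$ to $O'$ one at a time. Consider step $j$, and condition on all $G_{j'}$ with $j'\ne j$. Let $W_i$ be the $n\times k$ matrix formed by the $i$-th columns of $G_j,Z_1,\ldots,Z_{k-1}$. Since $P_0$ is diagonal, $\Sigma$ is a function of $(W_iW_i^\top)_{i\le t}$. It is also unchanged when $G_j$ is replaced by $G_jU$ with $U\in K$.

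For each $b\in\{0,1\}^s$, let $g^b(w)$ be the probability over the $Z_a'$ that the test accepts $(b,\Sigma')$, when $G_jO_j$ is replaced by $w$ in \eqref{eq:model}. This is a function of $wP_0w^\top$. It also has the form required in Lemma~\ref{lem:decay}, with the $Z_a'$ supplying the other $k-1$ columns. The decay bound of that lemma is preserved by orthogonal changes of variables, changes of sign and averages. Together with Lemma~\ref{lem:cancel}, this shows that $\bar g^b$ is admissible.

The change in the acceptance probability at this step is
\begin{align*}
\sum_b\E\bigl[\mathbf 1_{\sigma(\Sigma)=b}\,\bigl(g^b(G_jO)-g^b(G_jO')\bigr)\bigr]
&=2\sum_b\E\bigl[\mathbf 1_{\sigma(\Sigma)=b}\,\bar g^b(G_j)\bigr]\\
&=2\sum_b\E\bigl[\mathbf 1_{\sigma(\Sigma)=b}\,\A\bar g^b(W)\bigr].
\end{align*}
The first equality uses the invariance of $\Sigma$ under $K$. The second uses its invariance under right rotations of the $W_i$. The modulus of the last expression is at most
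\[
2\,\Prob(W\notin\Omega)+2\,\E_\mu\max_b|\A\bar g^b|\le2e^{-cn}+4\max_b\|\A\bar g^b\|_{L^s(\mu)},
\]
because there are $2^s$ values of $b$. Apply Proposition~\ref{prop:core} with $p=s$. The bound is uniform in the conditioning, and there are at most $n$ steps.
\end{proof}

\subsection{The optimal sketch size.}

\begin{theorem}[optimal sketch size]\label{thm:main}
Let $\M_n$ be $\PD_R(n)$ or $\Gr(n)$, let $\mathcal I$ be any finite nonempty index set, and let $\ell\ge1$. There are positive constants $C,c,n_0$, depending only on $R,\ell,D$, such that the following hold.
\begin{enumerate}
\item[(i)] If $D>D_\ell$, then $\sk(\M_n^{\mathcal I},D)\le Cn^{2-2/\ell}$.
\item[(ii)] If $1<D<D_\ell$ and $n\ge n_0$, then $\sk(\M_n^{\mathcal I},D)\ge cn^{2-2/(\ell+1)}$. This also holds for one-way sketches.
\end{enumerate}
In particular,
\[
\sk(\M_n^{\mathcal I},D)=\Theta(n^{2-2/\ell})\qquad\text{for }D_\ell<D<D_{\ell-1}.
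\]
\end{theorem}

\begin{proof}
Part (i) is Theorem~\ref{thm:upper}. For $\ell\ge2$, the last statement follows from (i) and from (ii) with $\ell-1$ in place of $\ell$. For $\ell=1$ it follows from (i), since at least one bit is needed.

For (ii), fix all entries of the tensor but one. Projections of a common rank on $\R^n$ become elements of $\Gr(2n)$ or $\Gr(2n+1)$ after taking the direct sum with a fixed projection. By Remark~\ref{rem:copy}, it therefore suffices to prove the bound for projections of one fixed rank on $\R^n$, with squared distance $\tr\psi((P-Q)^2)$.

Take the lists of Lemma~\ref{lem:match}, and put
\[
A=\tr\psi((P_0-Q_0)^2)=2\sum_i\psi(x_i),\qquad A'=\tr\psi((P_0-Q_0')^2)=2\sum_i\psi(x_i').
\]
Choose $\eta>0$ with $A-\eta>D^2(A'+\eta)$. For a small constant $\alpha>0$, use \eqref{eq:model} with $m=\lfloor\alpha n\rfloor$ and $\delta=\alpha^2$. Let $P$ and $Q$ be the projections onto the ranges of $\Sigma$ and $\Sigma'$. Almost surely both have rank $(m+k-1)t/2$.

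Suppose that all $O_j=O$. Collect all the Gaussian blocks in one $n\times N$ matrix $\mathbf G$, where $N=(m+2k-2)t\le3\alpha tn$. Then $\Sigma=\mathbf G\mathbf P\mathbf G^\top$ and $\Sigma'=\mathbf G\mathbf Q\mathbf G^\top$, with
\[
\mathbf P=P_0^{\oplus m}\oplus P_0^{\oplus(k-1)}\oplus0,\qquad\mathbf Q=Q_0^{\oplus m}\oplus0\oplus P_0^{\oplus(k-1)}.
\]
These satisfy
\[
\tr\psi((\mathbf P-\mathbf Q)^2)=mA+(k-1)t\,\psi(1).
\]

Write the polar decomposition as $\mathbf G/\sqrt n=UH$, where $U$ is an isometry from $\R^N$ into $\R^n$. By (F3), $\|H-I\|\le2\sqrt{3\alpha t}$ with probability $1-o(1)$. The ranges of $P$ and $Q$ are the images under $UH$ of the ranges of $\mathbf P$ and $\mathbf Q$. Hence
\[
P-Q=U(\mathbf P-\mathbf Q+\mathbf E)U^\top,\qquad\|\mathbf E\|=O(\sqrt{\alpha t}).
\]
Now use Weyl's eigenvalue inequality, the uniform continuity of $y\mapsto\psi(y^2)$, and $\psi(0)=0$. Since $N\le4tm$ and $k-1\le2\alpha m$, we can fix $\alpha$ so small that
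\[
\bigl|\tr\psi((P-Q)^2)-mA\bigr|\le\eta m
\]
with probability $1-o(1)$. If all $O_j=O'$, the same holds with $A'$ in place of $A$.

Take $\Delta^2=m(A'+\eta)$. With probability $1-o(1)$, the pair is far in the first case and near in the second. For a one-way $(D,\Delta)$-sketch, the two probabilities of answering ``far'' therefore differ by at least $1/3-o(1)$.

On the other hand, suppose the sketch has $s\le cn^{2-2/(\ell+1)}$ bits, where $c\le1$. We may assume $s\ge2$. Apply Theorem~\ref{thm:indist} for each value of the randomness of the sketch. Since $s+n\le2n^{2\ell/(\ell+1)}$, the two probabilities differ by at most $C2^{\ell/2}\sqrt c$. For small $c$ this is a contradiction.
\end{proof}

\begin{corollary}[the tangent space and the exponential loss]
Fix $R>0$ and $D>1$, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] If $D>\beta(-R^2)$, then $\sk(\PD_R(n),D)=O(1)$. If $D<\beta(-R^2)$, then $\sk(\PD_R(n),D)=\Omega(n)$.
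\item[(ii)] If $\sk(\PD_R(n),D)=O(n^{2-\gamma})$ for some $\gamma\in(0,2]$, then $D\ge\gamma\,\beta(-R^2)/12$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is the case $\ell=1$ of Theorem~\ref{thm:main}, as $D_1=\beta(-R^2)$. For (ii), take $\ell=\lfloor2/\gamma\rfloor$, so that $2/(\ell+1)<\gamma$. Theorem~\ref{thm:main}(ii) forces $D\ge D_\ell$, and $D_\ell\ge D_1/(6\ell)\ge\gamma D_1/12$ by Proposition~\ref{prop:thresholds}.
\end{proof}

\begin{corollary}[high accuracy]
For $\eta>0$, let $\ell(\eta)$ be the least $\ell$ with $D_\ell\le1+\eta$. For fixed $R$ and $\eta$, the size $\sk(\M_n^{\mathcal I},1+\eta)$ is $\Omega(n^{2-2/\ell(\eta)})$ and $O(n^{2-2/(\ell(\eta)+1)})$. As $\eta\to0$,
\[
\ell(\eta)\sim\frac{\log(1/\eta)}{2\log\coth(R/2)}\quad\text{for }\PD_R(n),\qquad\ell(\eta)=\Theta(1/\eta)\quad\text{for }\Gr(n).
\]
\end{corollary}

\begin{proof}
We have $D_{\ell(\eta)+1}<1+\eta<D_{\ell(\eta)-1}$. Apply Theorem~\ref{thm:main} and the rates in Proposition~\ref{prop:thresholds}.
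\end{proof}

\begin{remark}
The proofs of Lemma~\ref{lem:match} and of the lower bound for projections use only two things: $\psi$ is continuous and nonnegative with $\psi(0)=0$, and no polynomial of degree at most $\ell$ lies between $\psi$ and $D^2\psi$. For $\psi(x)=\sqrt x$ this holds for all $\ell$ and $D$, and $\tr\psi((P-Q)^2)$ is the nuclear norm of $P-Q$. So one-way sketches for the nuclear norm with any fixed factor need $\Omega(n^{2-\gamma})$ bits for every $\gamma>0$. We record this as a by-product and make no claim of priority for it.
\end{remark}

\section{Conclusions.}\label{sec:conclusions}

We have determined, up to constant factors and away from a discrete set of values of $D$, how many bits preserve geodesic distances within a factor $D$ on $\PD_R(n)$ and $\Gr(n)$.

\paragraph{Global geometry.}
The factor $\beta$ of \cite{DCN} arises from the Jacobi fields of one chart, but on $\PD_R(n)$ it limits every encoding. The value $\beta(-R^2)$ is the exact threshold for sketches with $o(n)$ bits. For sketches with $O(n^{2-\gamma})$ bits it is the threshold up to a factor $12/\gamma$.

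\paragraph{Correcting for curvature.}
Replacing the squared distance by a polynomial in $(X-Y)(Y^{-1}-X^{-1})$ improves on the tangent space at the optimal cost in storage. This cost depends on the matrix size and not on the number of entries of the tensor. For small matrices, such as the $3\times3$ diffusion tensors of \cite{DCN}, any fixed accuracy is available with a bounded number of bits, provided the spectra stay in a fixed range.

\paragraph{Open questions.}
The size at the jump points $D=D_\ell$ remains open, as does the regime in which $R$ or $D$ varies with $n$. We have not optimized running time, and our decoder inverts its hash by exhaustive search.

\begin{thebibliography}{99}\small
\bibitem{AW} R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{AS} S. Aida and D. Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.} 1, 1994.
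\bibitem{AKR} A. Andoni, R. Krauthgamer and I. Razenshteyn. Sketching and embedding are equivalent for norms. \emph{SIAM J. Comput.} 47, 2018.
\bibitem{AKL} S. Assadi, S. Khanna and Y. Li. On estimating maximum matching size in graph streams. \emph{SODA}, 2017.
\bibitem{Bec} W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{Proc. Natl. Acad. Sci. USA} 89, 1992.
\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.
\bibitem{CS} B. Collins and P. \'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.} 264, 2006.
\bibitem{DS} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
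\bibitem{DL} R. DeVore and G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{DCN} W. Diepeveen, J. Chew and D. Needell. Curvature corrected tangent space-based approximation of manifold-valued data. arXiv:2306.00507, 2023.
\bibitem{FLPJ} P. T. Fletcher, C. Lu, S. Pizer and S. Joshi. Principal geodesic analysis for the study of nonlinear statistics of shape. \emph{IEEE Trans. Med. Imaging} 23, 2004.
\bibitem{HSH} M. Harandi, M. Salzmann and R. Hartley. Dimensionality reduction on SPD manifolds: the emergence of geometry-aware methods. arXiv:1605.06182, 2016.
\bibitem{JVVV} S. Jacobsson, R. Vandebril, J. van der Veken and N. Vannieuwenhoven. Approximating maps into manifolds with lower curvature bounds. arXiv:2403.16785, 2024.
\bibitem{KR} B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. \emph{STOC}, 2011.
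\bibitem{KOR} E. Kushilevitz, R. Ostrovsky and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. \emph{SIAM J. Comput.} 30, 2000.
\bibitem{Led} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem{LNW} Y. Li, H. L. Nguyen and D. P. Woodruff. On sketching matrix norms and the top singular vector. \emph{SODA}, 2014.
\bibitem{LWstream} Y. Li and D. P. Woodruff. On approximating functions of the singular values in a stream. \emph{STOC}, 2016.
\bibitem{LWtight} Y. Li and D. P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. \emph{APPROX/RANDOM}, 2016.
\bibitem{SW} N. Sharon and H. Wendland. Multilevel kernel approximation of log-Euclidean manifold-valued functions. arXiv:2611.08817, 2026.
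\bibitem{Weyl} H. Weyl. \emph{The Classical Groups}. Princeton University Press, 1939.
\end{thebibliography}

\end{document}
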